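\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\HD}{H_{\rm D}}
\newcommand{\HG}{H_{\rm G}}
\newcommand{\HI}{H_{\rm I}}
\newcommand{\ED}{E_{\rm D}}
\newcommand{\EG}{E_{\rm G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Query Exponents for Diffusion-Based Topology Identification and State Estimation under Random Multimodal Forcing}
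\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen diffusion emulator of non-Gaussian process noise promises better graph and state estimates than Kalman methods. We determine how many calls to the emulator this gain requires in a model problem. A stable linear network on $N$ nodes is driven by a residual that is uniform on $e^{HN}$ randomly drawn modes. At each of $n=e^{o(N)}$ times, every node is read with probability $p$ in Gaussian noise of variance $\sigma^2$. The emulator is an exact black-box sampler. For every network and every $H$ below the information rate of the record, we find the exact query exponent. For denoising queries, it is the rate--distortion function of the Kalman smoothing error at distortion $e^{-2H}$. For perfect guidance by arbitrary likelihoods, it is the Shannon lower bound of that function. Below the exponent, every algorithm behaves as it would under Gaussian forcing. Above it, the forcing is recovered exactly away from the ends of the record, and the local minimax risk of an edge weight, previously at least of order $1/n$, is at most of order $\sigma^2/(pn)$. For well-conditioned dynamics, even perfect guidance with all nodes observed leaves an exponentially hard range of $H$. If the dynamics are known, one exactly known state removes this range. Finally, if one-way functions exist, then for $p<1$ and polynomially small sensor noise a gap also occurs with an explicit polynomial-time emulator.
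\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{iver} basins, road systems, and power grids are monitored by sensors that report at irregular times, and their disturbances are often far from Gaussian. The shape of these disturbances carries information about both the state and the interaction graph. Diffusion models can represent that shape in high dimension. It is therefore attractive to train one emulator of the disturbance, freeze it, and call it from inside a filter or an estimator. The approach rests on an algorithmic premise: that a manageable number of calls can extract the additional information.

Three lines of research bear on this premise. First, \emph{topology inference from partial observations} is well developed at the level of second moments~\cite{mateos,ioannidis,dalle}. Second, \emph{generative data assimilation} steers a pretrained denoiser toward the data by approximate guidance~\cite{chung,rozet} and uses the result as a particle proposal~\cite{savary}. Peng, Tang, Yang, and Shen~\cite{peng} joined these two lines. They showed that the residual score yields edge-weight estimators that improve on Gaussian quasi-likelihood when state pairs are observed. For intermittent observations, their guarantee is conditional on a small filtering error, which they leave unquantified. Third, \emph{complexity results} point to obstacles. Particle filters collapse in high dimension even with the optimal proposal~\cite{snyder}. Gupta \emph{et al.}~\cite{gupta}, the closest predecessor of this work, proved that posterior sampling in a single linear inverse problem can be intractable if one-way functions exist; tractable regimes are given in~\cite{bruna}. Randomly placed modes yield query lower bounds, polynomial in the dimension, for unconditional diffusion sampling~\cite{xun,scoreacc}.

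These results do not decide the premise. The collapse of particle filters does not exclude other algorithms. Hardness of sampling does not exclude an estimator that captures part of the non-Gaussian gain. Nor does it say whether better guidance would cure the problem, or where the boundary of tractability lies for a given network and sampling rate.

We answer these questions for a residual law whose modes are drawn at random. This choice makes the network a communication channel, and we use several ideas from information theory: random coding and reverse water-filling~\cite{cover}, the link between guessing and rate--distortion theory~\cite{arikan,kostina}, soft covering~\cite{han}, and the optimality of decision feedback~\cite{guess}. What is new is a converse for all adaptive uses of the emulator, the matching exponents for every stable network, and their consequences for topology identification.

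\subsection{Contributions and Organization}

The first three results concern the random residual law with black-box access and subexponential record length.
\begin{itemize}
\item \textbf{Exact query exponents.} We compute the exponents for denoising and for perfect guidance from one Kalman covariance. Below them the emulator gives no advantage over a Gaussian model. Above them it reveals the forcing, provided the entropy is below the information rate (Theorem~\ref{thm:main}).
\item \textbf{A barrier that guidance cannot remove.} For well-conditioned dynamics, an exponentially hard range remains even if every single-residual inverse problem is solved exactly. With known dynamics, one known state removes this range. It does not rescue the plain denoiser at high entropy (Theorem~\ref{thm:seed}).
\item \textbf{Gaps for topology identification.} The inaccessible gain in local edge-weight risk is at least of order $p/\sigma^2$. With noiseless intermittent sensors, exact graph recovery is possible from $O(\log N)$ time steps, but needs $\Omega(N^2)$ steps with subexponentially many denoising queries (Corollaries~\ref{cor:risk} and~\ref{cor:exact}).
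\item \textbf{An explicit emulator.} Assuming one-way functions, we obtain a gap for bounded-degree networks and polynomially small sensor noise in which the score is computed by a public polynomial-time algorithm (Theorem~\ref{thm:white}).
\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:thr} defines the thresholds. Sections~\ref{sec:main}--\ref{sec:white} state the results. The appendices contain the proofs.

\emph{Notation.} $\norm\cdot$ is the Euclidean or operator norm, and $\norm\cdot_F$ is the Frobenius norm. The density of $\cN(0,\Sigma)$ is $\varphi_\Sigma$, and $\varphi=\varphi_I$. Logarithms are natural, $s_+=\max\{s,0\}$, and $\log_+s=(\log s)_+$.

\section{Model and Problem Statement}
\label{sec:model}

\subsection{Dynamics and Observations}

For $1\le t\le n$, let
\begin{equation}
x_t=Ax_{t-1}+r_t,\qquad y_t=M_t(x_t+\sigma v_t),
\label{eq:model}
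\end{equation}
where $x_t\in\R^N$ and $\norm A\le\bar a<1$. The $v_t$ are standard Gaussian, and the diagonal masks $M_t$ have Bernoulli$(p)$ entries. Residuals, noises, and mask entries are independent. The record is $Y=(M_t,y_t)_{t\le n}$. Unless stated otherwise, $x_0=\sum_{j\ge0}A^jr_{-j}$ is unobserved, with standard Gaussian $r_t$ for $t\le0$.

For topology identification we take, as in~\cite{peng},
\[
A(w)=\beta I-\gamma L(w),\qquad \beta\in(0,1),\ \gamma>0,
\]
where $L(w)$ is the Laplacian with edge weights $w\ge0$.

\subsection{Residual Law}

Fix an entropy per node $H>0$. Draw $K=\lceil e^{HN}\rceil$ independent modes $c_1,\dots,c_K\sim\cN(0,I)$, and let $r_1,\dots,r_n$ be independent with law
\begin{equation}
\rho=K^{-1}\textstyle\sum_j\delta_{c_j}.
\label{eq:rho}
\end{equation}
With high probability, $\rho$ is supported in a ball of radius $O(\sqrt N)$, and its mean and covariance are exponentially close to $0$ and $I$. Probabilities and risks below include the draw of the modes.

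\subsection{Access to the Emulator}

A \emph{query} is a measurable function $g:\R^N\to(0,\infty)$. The emulator answers with a fresh sample from the law proportional to $g(r)\rho(dr)$. There are two types.

\emph{(D) Denoising.} Here $g(r)=\exp(-\norm{r-u}^2/2\kappa^2)$ with $u\in\R^N$ and $\kappa\in(0,\infty]$. The answer is the output of the exact reverse diffusion started from $u$ at noise level $\kappa$.

\emph{(G) Perfect guidance.} Here $g$ is arbitrary. This includes the exact fully adapted proposal and every look-ahead proposal for one residual.

An algorithm receives $Y$, makes adaptive queries, and may use randomness and unlimited computation. It may depend on $A$ unless $A$ is being estimated. The \emph{Gaussian twin} of an algorithm runs it on a record with $r_t\sim\cN(0,I)$, answering its queries from $K-n$ Gaussian modes drawn independently of the record. The twin is thus an ordinary randomized procedure in the linear Gaussian model.

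\subsection{Approach and Main Insight}

Until the emulator returns one of the modes that actually drove the network, the algorithm and its twin can be run identically. The cost of any gain is therefore at least the cost of hitting one true residual. A denoiser singles out a mode once the query locates it to squared error about $e^{-2H}$ per node. The record locates it only to the Kalman smoothing error. The remaining precision has to be guessed, and rate--distortion theory counts the guesses.

\section{Three Kalman Thresholds}
\label{sec:thr}

Extend the masks to all $t\in\Z$. On $\ell^2(\Z;\R^N)$, let $\cM$ be the block-diagonal mask operator, let $(\cD x)_t=x_t-Ax_{t-1}$, and put
\begin{equation}
\cJ=\sigma^{-2}\cD^{-\top}\cM\cD^{-1},\qquad \cP=(I+\cJ)^{-1}.
\label{eq:P}
\end{equation}
Under Gaussian forcing, $\cP$ is the smoothing covariance of the residual path. Its spectrum lies in $[\lambda_0,1]$, where $\lambda_0=(1+\sigma^{-2}(1-\bar a)^{-2})^{-1}$. Write $P_{st}$ for its blocks, $P_t=P_{tt}$, and $P_U$ for its restriction to a set $U$ of times. The covariance of $r_0$ when all earlier residuals are also known is
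\[
P^+=\big[(I+\cJ_{[0,\infty)})^{-1}\big]_{00}.
\]

Let $\nu$ be the expected empirical spectral distribution of $P_0$, and let $\bar\lambda=\int\lambda\,d\nu$. Define
\begin{gather}
\HD=-\tfrac12\log\bar\lambda,\qquad
\HG=-\tfrac12\textstyle\int\log\lambda\,d\nu,\nonumber\\
\HI=-\tfrac1{2N}\E\log\det P^+ .
\label{eq:thr}
\end{gather}
The rate--distortion function of the smoothing error is
\[
\mathsf R(\delta)=\tfrac12\textstyle\int\log_+(\lambda/\theta)\,d\nu,
\quad\text{where }\int\min\{\lambda,\theta\}\,d\nu=\delta,
\]
for $\delta<\bar\lambda$, and $\mathsf R(\delta)=0$ otherwise. The query exponents are
\begin{equation}
\ED=\mathsf R(e^{-2H}),\qquad \EG=(H-\HG)_+ .
\label{eq:exp}
\end{equation}
Thus $E_o>0$ exactly when $H>H_o$, for $o\in\{{\rm D},{\rm G}\}$. The second exponent is the Shannon lower bound on the first.

\begin{proposition}
\label{prop:thr}
For $\norm A\le\bar a$, $p\in(0,1]$, and $\sigma>0$:

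\emph{(a)} $\HD\le\HG\le\HI$.

\emph{(b)} $\bar\lambda\ge1-p$, $\ \ED\ge\frac12(1-p-e^{-2H})$, and $\HI\ge\frac p2\log(1+\sigma^{-2})$.

\emph{(c)} $\HI-\HG\ge\lambda_0^4p^2\norm A_F^2/(4\sigma^4N)$.

[Proof in Appendix~\ref{app:thr}.]
\end{proposition}

\begin{remark}
For $p<1$, $\HD$ stays bounded as the sensors improve, while $\HI$ diverges. At the values $p=0.3$ and $\sigma=0.1$ used in~\cite{peng}, every network has $\HD<0.18$ and $\HI>0.69$. Part (c) gives a gap of constant size whenever $\norm A_F^2$ is of order $N$, even at $p=1$.
\end{remark}

\section{Query Complexity}
\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}
\label{thm:main}
Consider \eqref{eq:model}--\eqref{eq:rho}. Fix $\bar a<1$, $p\in(0,1]$, and $\sigma,H,\eps>0$. There are $c,\eta>0$ and integers $b,n_0,N_0$, depending only on these numbers, such that the following holds for $N\ge N_0$, $n_0\le n\le e^{cN}$, every $A$ with $\norm A\le\bar a$, and each $o\in\{{\rm D},{\rm G}\}$.

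\emph{(a) No gain below the exponent.} Suppose an algorithm makes at most $e^{N(E_o-\eps)}$ queries of type $o$. Then the joint law of the states, the record, and its output is within $e^{-cN}$ in total variation of the corresponding law for its Gaussian twin.

\emph{(b) Exact recovery above the exponent.} If $H\le\HI-\eps$, an algorithm with at most $e^{N(E_o+\eps)}$ queries of type $o$ outputs $(r_t)_{b<t\le n-b}$ with probability at least $1-e^{-cN}$. If $H\le H_o-\eps$, one query per time step and polynomial time suffice. The algorithm designed for $A$ keeps this guarantee when the true matrix is any $A'$ with $\norm{A'-A}\le\eta$.

\emph{(c) No information above $\HI$.} If $H\ge\HI+\eps$, the law of $(c_1,\dots,c_K,Y)$ is within $e^{-cN}$ in total variation of the law in which $Y$ has Gaussian forcing and is independent of the modes.

[Proof in Appendices~\ref{app:lower} and~\ref{app:upper}.]
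\end{theorem}

\begin{remark}[State estimation]
In the twin, $x_t$ is Gaussian given $Y$. By Anderson's inequality and Gaussian concentration, no estimate then has squared error more than $\eps N$ below the mean-square error of the Kalman smoother, except with exponentially small probability. Part (a) transfers this bound to every algorithm below the exponent. Above it, with $A$ known, part (b) determines $x_t$ for $b<t\le n-b$ up to the transient $A^{t-b}x_b$.
\end{remark}

\begin{remark}[Scores and Jacobians]
The denoiser is the mean of the answer to a denoising query, and its Jacobian is the covariance of that answer divided by $\kappa^2$. Suppose an algorithm makes $e^{o(N)}$ evaluations of this mean and covariance, each with independent Gaussian error of size $e^{-o(N)}$. Sample averages then simulate it with $e^{o(N)}$ queries and vanishing total-variation error. In this finite-precision sense, part (a) covers the guided samplers of~\cite{chung,rozet} and the joint algorithm of~\cite{peng}, with any subexponential number of particles. It also covers estimators trained on subexponentially many simulated trajectories.
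\end{remark}

\begin{remark}[Smooth residuals]
Part (a) does not depend on $\rho$ being discrete. A record for $\rho*\cN(0,s^2I)$ is obtained by adding an independent Gaussian process to $Y$. A bounded query $g$ to the smoothed law is simulated by the single query $g*\varphi_{s^2I}$ to $\rho$, which has the same type.
\end{remark}

\subsection{The Value of One Known State}

Between $\HG$ and $\HI$, long runs of residuals are jointly determined by the record, but no residual can be found on its own. A known state breaks this deadlock.

\begin{theorem}
\label{thm:seed}
Suppose that $x_0$ is revealed to the algorithm.

\emph{(a)} In the setting of Theorem~\ref{thm:main}, let $A$ be known and $H\le\HI-\eps$. A polynomial-time algorithm recovers $r_1,\dots,r_{n-b}$ with probability at least $1-e^{-cN}$. It works with lag $b$ and makes one guided query per step, each a Gaussian likelihood.

\emph{(b)} Let $p<1$ and $H>\frac12\log\frac{20}{1-p}$. There is $c=c(p,H)>0$ such that, for large $N$ and $n\le e^{cN}$, the conclusion of Theorem~\ref{thm:main}(a) holds for all algorithms with at most $e^{cN}$ denoising queries. This is true for every $\sigma\ge0$, every $\norm A\le1$, and every $x_0$.

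[Proof in Appendices~\ref{app:lower} and~\ref{app:upper}.]
\end{theorem}

Part (a) is decision-feedback decoding~\cite{guess}, and the known state plays the role of the seed in spatial coupling~\cite{kudekar}. Together, the two theorems show that reaching $\HI$ efficiently can require both an accurate initial state and an emulator that accepts anisotropic noise.

\section{Consequences for Topology Identification}

Fix a nominal graph $w_0$ and a candidate edge $e$. Let
\[
\operatorname{Risk}_o(Q)=\inf_{\hat w_e}\ \sup_{w:\,\norm{A(w)-A(w_0)}\le\eta}\E\big[\gamma^2(\hat w_e-w_e)^2\big],
\]
where the infimum is over estimators making at most $Q$ queries of type $o$.

\begin{corollary}
\label{cor:risk}
In the setting of Theorem~\ref{thm:main}, with thresholds and exponents computed at $A(w_0)$, let $H\le\HI-\eps$. For suitable $c,\eta,n_0,N_0$,
\begin{align*}
\operatorname{Risk}_o\big(e^{N(E_o-\eps)}\big)&\ge c_\star/n,\\
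\operatorname{Risk}_o\big(e^{N(E_o+\eps)}\big)&\le C_\star\sigma^2/(pn),
\end{align*}
where $c_\star,C_\star>0$ depend only on $\bar a$. [Proof in Appendix~\ref{app:cor}.]
\end{corollary}

\begin{corollary}
\label{cor:exact}
Let $p\in(0,1)$, $\sigma=0$, $x_0=0$, and $H>\frac12\log\frac{20}{1-p}$ in \eqref{eq:model}--\eqref{eq:rho}. Let $A=\beta(I-L/N)$, where $L$ is the Laplacian of an unknown unweighted graph. Given the modes, every such graph can be recovered with probability tending to one from $O(\log N)$ time steps. For some $c>0$ and all large $N$, no algorithm with at most $e^{cN}$ denoising queries and $n\le cN^2$ recovers every such graph with probability $2/3$. [Proof in Appendix~\ref{app:cor}.]
\end{corollary}

\section{Explicit Emulators}
\label{sec:white}

The law \eqref{eq:rho} has no short description. The next result shows that a gap can persist when the emulator is a public program. As in~\cite{gupta}, a hard function of the coarse coordinates is stored at a fine scale. Here the whole record must in addition look Gaussian. Let $s_\kappa$ be the score of $\rho*\cN(0,\kappa^2I)$.

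\begin{theorem}
\label{thm:white}
Assume that there are one-way functions secure against polynomial-size circuits. Fix $p\in(0,1)$ and $q\ge1$, and let $x_0=0$. For large $N$ there are a polynomial-time samplable residual law $\rho$, a diagonal $\Sigma\succ0$, and an inverse-polynomial $\sigma>0$ with the following properties.

\emph{(a)} An explicit function $\hat s_\kappa$, computed with polynomially many operations, satisfies $\kappa^2\E\norm{\hat s_\kappa(u)-s_\kappa(u)}^2\le N^{-q}$ for every $\kappa>0$, where $u\sim\rho*\cN(0,\kappa^2I)$.

\emph{(b)} For all networks of bounded degree with $\norm{A(w)}\le\bar a$, records of polynomial length are computationally indistinguishable from records driven by $\cN(0,\Sigma)$.

\emph{(c)} Two such networks can be distinguished with probability tending to one from two time steps, yet every polynomial-size circuit given $N^q$ steps has vanishing advantage. If all nodes are observed, the two-step test runs in polynomial time.

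[Proof in Appendix~\ref{app:white}.]
\end{theorem}

\section{Limitations}

The results have four main limitations. First, the exact exponents concern the random law \eqref{eq:rho}. They exclude guarantees that rely only on the accuracy of the emulator, but they do not assert hardness for structured laws such as the coordinatewise independent ones tested in~\cite{peng}. Second, the exponents count queries. In the hard range, our matching algorithm also performs an exhaustive search. Third, the statements hold for large $N$ and away from the thresholds, and the upper bound in Corollary~\ref{cor:risk} is local. Fourth, Theorem~\ref{thm:white} is conditional, uses polynomially small scales, and does not cover perfect guidance.

\section{Conclusion}

For random multimodal forcing, the Kalman smoothing covariance determines the exponential cost of improving on Gaussian methods with a frozen emulator. There are two separate obstacles. The smoothing error is anisotropic, which defeats an isotropic denoiser. It is also correlated across time, which defeats even perfect guidance of one residual at a time. In this model, anisotropic conditioning together with one known state overcomes both.

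\appendices

\section{Auxiliary Lemmas}

In Appendices~\ref{app:thr}--\ref{app:upper} and here, constants $C$ depend only on $(\bar a,p,\sigma,H,\eps)$, and $\tau\in(0,1)$ is a small tolerance chosen after them. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c'N}$ for large $N$. The rate $c'$ may depend on $\tau$, but not on $A$, $n$, or time indices. The constant $c$ of the theorems is chosen last, so $O(n^2)$ such events may be intersected. We write $X\approx x$ if $|X-x|\le C\tau N$ w.o.p.

We repeatedly use the Hanson--Wright inequality~\cite{rv} in the following form. If $\xi$ is a centered Gaussian vector of dimension at most $CN$ with covariance at most $CI$, and $\norm B\le C$, then
\begin{equation}
\xi^\top B\xi\approx\E[\xi^\top B\xi].
\label{eq:hw}
\end{equation}
It is always applied conditionally on the masks.

For finite $W\subset\Z$, let $\cP^W$ be \eqref{eq:P} with the masks outside $W$ set to zero. Under Gaussian forcing it is the covariance of the residuals given $Y_W=(M_t,y_t)_{t\in W}$.

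\begin{lemma}[Locality and self-averaging]
\label{lem:loc}
(i) $\lambda_0I\preceq\cP\preceq\cP^W\preceq I$.
(ii) There is $\varrho<1$ such that $\norm{P^W_U-P_U}\le C\varrho^b$ whenever $W$ contains all times within distance $b$ of $U$.
(iii) If $|U|\le C$ and $f$ is nondecreasing and $C$-Lipschitz on $[\lambda_0,1]$, then $\tr f(P_U)\approx\E\tr f(P_U)$.
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:P} and $\norm{\cD^{-1}}\le(1-\bar a)^{-1}$.

For (ii), write $\cP=\cD\mathcal Q^{-1}\cD^\top$ with $\mathcal Q=\cD^\top\cD+\sigma^{-2}\cM$. The operator $\mathcal Q$ is block tridiagonal, with spectrum in $[(1-\bar a)^2,4+\sigma^{-2}]$. As in~\cite{demko}, approximate $1/s$ on this interval within $C\varrho^b$ by a polynomial $\pi$ of degree less than $b$. The $U\times U$ blocks of $\cD\pi(\mathcal Q)\cD^\top$ involve only masks within distance $b$ of $U$.

For (iii), let $W$ be the $b$-neighborhood of $U$, with $\varrho^b\le\tau$. By (ii) it suffices to treat $P_U^W$, which depends on $|W|N$ independent bits. Flipping one bit changes it by a matrix of rank at most one. By interlacing, $\tr f(P^W_U)$ changes by at most $f(1)-f(\lambda_0)$. McDiarmid's inequality concludes.
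\end{proof}

Put $\cI(U)=-\frac1{2N}\E\log\det P_U$, with $\cI(\emptyset)=0$. For $s\notin V$, put $\Delta(s|V)=\cI(V\cup\{s\})-\cI(V)$.

\begin{lemma}[Information increments]
\label{lem:inc}
$\Delta(s|V)$ is nonnegative and nondecreasing in $V$. If $V$ is an interval of length $k$ adjacent to $s$ on either side, then $\Delta(s|V)$ equals a number $a_k$, with $a_0=\HG$ and $0\le\HI-a_k\le C\bar a^k$. Consequently, $\Delta(s|V)\le\HI$ whenever $V$ lies on one side of $s$.
\end{lemma}

\begin{proof}
The ratio $\det P_{V\cup\{s\}}/\det P_V$ is the determinant of a Schur complement, which is at most $I$ and decreases as $V$ grows. By stationarity, both adjacent cases give $a_k=\cI([0,k])-\cI([1,k])$.

For $s=0$ and $V=[-k,-1]$, the Schur complement is the $(0,0)$ block of $(I+\cJ_{\Z\setminus V})^{-1}$. Since $\norm{\cJ_{st}}\le C\bar a^{|s-t|}$, the coupling between the two half-lines of $\Z\setminus V$ has norm at most $C\bar a^k$. So for every mask sequence the Schur complement is within $C\bar a^k$ of $P^+$.
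\end{proof}

Let $\psi(s)=\frac12(\log_+s+\min\{s,1\})$ and $\Psi(\theta)=\int\psi(\lambda/\theta)\,d\nu$.

\begin{lemma}[Rate--distortion function]
\label{lem:rd}
One has $\mathsf R(\delta)=\sup_{\theta\ge\delta}\{\Psi(\theta)-\delta/2\theta\}$. For $\delta<\bar\lambda$, the supremum is attained at the level $\theta\in[\delta,1]$ defining $\mathsf R(\delta)$. For $s\ge0$,
\[
\Psi(e^s\theta)\ge\Psi(\theta)-s/2,\qquad
\mathsf R(e^{-s}\delta)\le\mathsf R(\delta)+s/2 .
\]
\end{lemma}

\begin{proof}
The derivative of $\Psi(\theta)-\delta/2\theta$ is $(\delta-\int\min\{\lambda,\theta\}d\nu)/2\theta^2$, and the function tends to zero at infinity. This gives the formula. The first inequality follows from $z\psi'(z)\le\frac12$, and the second follows from the first.
\end{proof}

\section{Proof of Proposition~\ref{prop:thr}}
\label{app:thr}

Part (a) is Jensen's inequality together with Lemma~\ref{lem:inc}.

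\emph{(b)} With $\mathcal G=\cM\cD^{-1}$, one has $I-\cP=\mathcal G^\top(\mathcal G\mathcal G^\top+\sigma^2I)^{-1}\mathcal G$. By stationarity, the functional $\E\tr[\,\cdot\,]_{00}$ is cyclic on these operators. Since $\mathcal G\mathcal G^\top(\mathcal G\mathcal G^\top+\sigma^2I)^{-1}\preceq\cM$, we get $1-\bar\lambda\le p$. The choice $\theta=1$ in Lemma~\ref{lem:rd} gives $\ED\ge(\bar\lambda-e^{-2H})/2$. Keeping only the observation at time $0$ gives $P^+\preceq(I+\sigma^{-2}M_0)^{-1}$, which bounds $\HI$.

\emph{(c)} Let $V=(-\infty,-1]$. Then $P_0-P^+=P_{0V}P_V^{-1}P_{V0}\succeq P_{0V}P_{V0}$. Concavity of $\log\det$ and $P_0\preceq I$ give $\log\det P_0-\log\det P^+\ge\tr(P_0-P^+)$. By stationarity,
\[
\HI-\HG\ge\frac1{4N}\E\sum_{s\ne0}\norm{P_{0s}}_F^2 .
\]
The $(0,-1)$ block of $\cP(I+\cJ)=I$ reads
\[
P_0\cJ_{0,-1}=-\textstyle\sum_{s\ne0}P_{0s}(I+\cJ)_{s,-1}.
\]
Hence $\sum_{s\ne0}\norm{P_{0s}}_F^2\ge\lambda_0^4\norm{\cJ_{0,-1}}_F^2$. Finally, $\E\cJ_{0,-1}=p\sigma^{-2}\big(\sum_{j\ge0}(A^\top)^jA^j\big)A$ has Frobenius norm at least $p\sigma^{-2}\norm A_F$. Apply Jensen's inequality. \hfill$\square$

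\section{Proofs of the Lower Bounds}
\label{app:lower}

Except with probability $n^2/K$, the residuals are distinct modes. Conditionally on this event, $r_1,\dots,r_n$ are independent standard Gaussians. The remaining modes form a set $\cC$ of $K'=K-n$ standard Gaussians, independent of each other and of everything else. We use this version of the experiment from now on, and put $\delta_\star=e^{-2H}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $Q$ be the query budget. We may assume $E_o\ge\eps$, since otherwise no query is made.

\emph{Step 1: coupling.} Attach an independent unit exponential variable $\omega_{i,z}$ to each query number $i$ and each mode $z$. Answering the query $g_i$ by the maximizer of $g_i(z)/\omega_{i,z}$ gives the correct law. The twin maximizes over $\cC$, and the real run over $\cC\cup\{r_1,\dots,r_n\}$. Say that $r_t$ \emph{wins} a query of the twin if its ratio exceeds all ratios in $\cC$. Let $B_t$ be the event that $r_t$ wins at least once. Outside $\bigcup_tB_t$ the two runs coincide, so it suffices to show that each $\Prob(B_t)$ is exponentially small.

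Given $Y$, we have $r_t\sim\cN(\mu,S)$ with $S=P_t^{[1,n]}\succeq P_t$, and $r_t$ is independent of $\cC$ and of the twin's queries.

\emph{Step 2: guided queries.} $B_t$ is also the event that the algorithm, run with the modes $\cC\cup\{r_t\}$, ever receives $r_t$. If $r_t$ were replaced by a standard Gaussian independent of $Y$, these $K'+1$ modes would be exchangeable given $Y$. The event would then have probability at most $Q/K'$.

The true law has density $e^\imath$ with respect to that one, where $\imath=\log[\varphi_S(r_t-\mu)/\varphi(r_t)]$. By \eqref{eq:hw}, $\imath\approx-\frac12\log\det S$. Lemma~\ref{lem:loc} then gives $\imath\le N(\HG+\eps/2)$ w.o.p. Therefore
\[
\Prob(B_t)\le e^{-c'N}+e^{N(\HG+\eps/2)}Q/K',
\]
which is exponentially small.

\emph{Step 3: the chance of winning a denoising query.} Let $\phi(B)$ be the standard Gaussian mass of a ball $B$, and $\hat\phi(B)$ the fraction of $\cC$ in it. Balls have VC dimension $N+1$. The relative deviation inequality~\cite{anthony} therefore gives
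\[
\Prob\Big(\sup_B\frac{\phi(B)-\hat\phi(B)}{\sqrt{\phi(B)}}>s\Big)\le4(2K'+1)^{N+1}e^{-K's^2/4}.
\]
Take $s^2=N^3/K'$. Then w.o.p.\ every ball with $K'\phi(B)\ge4N^3$ has $\hat\phi(B)\ge\phi(B)/2$. Hence, for all balls,
\begin{equation}
(1+|\cC\cap B|)^{-1}\le4N^3/(K'\phi(B)).
\label{eq:vc}
\end{equation}

Consider a query centered at $u$, and let $B$ be the ball with center $u$ and radius $\norm{r_t-u}$. Given the modes and the query, the left side of \eqref{eq:vc} bounds the probability that $r_t$ wins. Write $u=\norm u\,e$ for a unit vector $e$, and let $N\delta$ be the squared distance from $r_t$ to the line $\R e$.

Suppose $\norm{r_t}^2\le(1+\tau)N$ and $\delta\ge\delta_\star$. The ball $B$ contains every $z$ with $\norm z\le\norm{r_t}$ and $\ip ze\ge|\ip{r_t}e|$. It thus contains the cone with apex $\norm{r_t}e$ over the $(N-1)$-dimensional disc of radius $\sqrt{N\delta}$ centered at $|\ip{r_t}e|e$ and orthogonal to $e$. This cone has height at least $\delta\sqrt N/3$, and $\varphi\ge(2\pi)^{-N/2}e^{-(1+\tau)N/2}$ on it. Stirling's formula gives $\phi(B)\ge\delta^{N/2}e^{-\tau N}$ for large $N$. So the winning probability is at most
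\begin{equation}
\min\big\{1,\ e^{2\tau N}(\delta_\star/\delta)^{N/2}\big\}.
\label{eq:win}
\end{equation}
This bound is trivially true for $\delta<\delta_\star$.

\emph{Step 4: small balls.} Let $\lambda_i$ be the eigenvalues of $S$, and $\xi_i$ the corresponding coordinates of $r_t-\mu$. For $\theta>0$, put $\ell_i=\max\{\lambda_i,\theta\}$ and
\[
T_\theta=\textstyle\prod_i(\ell_i/\theta)^{1/2}\exp(\xi_i^2/2\ell_i).
\]
Up to a constant, $\log T_\theta$ is the tilted information of~\cite{kostina}. For every $z\in\R^N$,
\begin{equation}
\E\big[T_\theta\,e^{-\norm{r_t-z}^2/2\theta}\,\big|\,Y\big]\le1 .
\label{eq:tilt}
\end{equation}
Indeed, a coordinate with $\lambda_i>\theta$ contributes the factor $1$. A coordinate with $\lambda_i\le\theta$ contributes $\exp(\zeta_i^2(\lambda_i-\theta)/2\theta^2)\le1$, where $\zeta=z-\mu$.

Let $\theta_\star$ attain the supremum for $\mathsf R(\delta_\star)$. Put $\theta_j=e^{j\tau}\theta_\star$ and $\delta_j=e^{j\tau}\delta_\star$, for $j$ from $0$ to the first index with $\delta_j\ge2$. By \eqref{eq:hw}, $\log T_{\theta_j}\approx\tr\psi(S/\theta_j)$. By Lemma~\ref{lem:loc}, the event
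\[
\mathcal T=\big\{\norm{r_t}^2\le(1+\tau)N,\ \log T_{\theta_j}\ge N(\Psi(\theta_j)-C\tau)\ \forall j\big\}
\]
holds w.o.p.

If $\mathcal T$ holds and $\delta\le\delta_j$, then $\norm{r_t-z}^2\le N\delta_j+1$ for one of $O(\sqrt N)$ unit-spaced points $z$ of $\R e$. Markov's inequality, \eqref{eq:tilt}, and Lemma~\ref{lem:rd} give, for every fixed line,
\begin{align*}
\Prob(\mathcal T,\ \delta\le\delta_j\mid Y)&\le e^{-N(\Psi(\theta_j)-\delta_j/2\theta_j-C\tau)}\\
&\le e^{-N(\ED-j\tau/2-C\tau)} .
\end{align*}
For $\delta_{j-1}<\delta\le\delta_j$, the bound \eqref{eq:win} is at most $e^{N(3\tau-j\tau/2)}$. For $\delta\le\delta_0$ it is at most one. Summing over $j$, the probability that $\mathcal T$ and \eqref{eq:vc} hold and $r_t$ wins the $i$th query is at most $e^{-N(\ED-C\tau)}$. Thus $\Prob(B_t)\le e^{-c'N}+Qe^{-N(\ED-C\tau)}$. Choose $C\tau\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
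Let $\mathcal E_t$ be the experiment with Gaussian forcing whose mode list consists of $r_1,\dots,r_t$ and $K-t$ independent Gaussians, in random order. We must compare $\mathcal E_0$ with $\mathcal E_n$.

To compare $\mathcal E_{t-1}$ with $\mathcal E_t$, reveal $r_{<t}$ and the positions of $r_1,\dots,r_{t-1}$ in the list. Let $\Lambda\varphi$ be the density of $r_t$ given $(Y,r_{<t})$. The likelihood ratio is the average of $\Lambda$ over the other $K-t+1$ modes. Split $\Lambda$ at a level $\ell$. The lower part has variance at most $\ell$, and the upper part has mean $\Prob(\Lambda(r_t)>\ell)$. The total-variation distance is therefore at most
\[
\Prob(\Lambda(r_t)>\ell)+\sqrt{\ell/K'} .
\]
The conditional covariance of $r_t$ dominates the time-shifted $P^+$. By the last line of the proof of Lemma~\ref{lem:inc}, $\log\det P^+$ is within $\eps N/4$ of $\log\det P_{[-k,0]}-\log\det P_{[-k,-1]}$ for a fixed $k$. Lemma~\ref{lem:loc}(iii) and \eqref{eq:hw} now give $\log\Lambda(r_t)\le N(\HI+\eps/2)$ w.o.p. Take $\ell=e^{N(\HI+\eps/2)}$ and sum over $t$.
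\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}(b)]
The coupling of Step 1 and the bound \eqref{eq:win} do not depend on $\sigma$, $A$, or $x_0$. Condition on the record, on all $x_s$ with $s\ne t$, and on the observed coordinates of $x_t$. The other $k$ coordinates of $x_t$ are Gaussian with precision at most $2I$, so their density is at most $\pi^{-k/2}$. Hence the conditional mean of $\exp(-e\norm{r_t-z}^2)$ is at most $e^{-k/2}$, for every $z$. Also, $k\ge(1-p)N/2$ w.o.p.

Put $\delta'=(1-p)/20$. Since $e/20<1/4$, Markov's inequality at $O(\sqrt N)$ points of the query line shows that $\delta\le\delta'$ has exponentially small probability. If $\delta>\delta'$, then \eqref{eq:win} is exponentially small for small $\tau$, because $\delta'>\delta_\star$. A union bound over queries and times concludes.
\end{proof}

\section{Proofs of the Upper Bounds}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
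We decode an interval $U$ of length $m$ using only $Y_W$, where $W$ is the $b$-neighborhood of $U$ and $\varrho^b\le\tau$. The constant $m$ is fixed in Step 1, independently of $\tau$. For $n\ge m+2b$, such intervals cover $(b,n-b]$. Let $\mu_s=\E[r_s\mid Y_W]$. Expectations of quadratic forms below are conditional on the masks. We use Lemma~\ref{lem:loc} and \eqref{eq:hw} throughout.

\emph{Step 1: telling times apart.} Let $t\in U$ and $s\ne t$. The covariance of $y_t$ with $r_t-r_s$ is $M_t$ if $s>t$, and $M_t(I-A^{t-s})$ if $s<t$. Its squared Frobenius norm is at least $(1-\bar a)^2\tr M_t$. The covariance of $y_t$ has norm at most $\sigma^2+(1-\bar a^2)^{-1}$. Regressing $r_t-r_s$, or $r_t$, on $y_t$ alone thus shows that w.o.p.
\begin{equation}
\E\norm{\mu_t-\mu_s}^2\ge2\chi N,\qquad\E\norm{\mu_t}^2\ge2\chi N,
\label{eq:margin}
\end{equation}
with $\chi=\chi(\bar a,p,\sigma)>0$. Moreover, w.o.p.,
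\begin{equation}
\E\norm{\mu_t}^2\approx N(1-\bar\lambda),\quad
\E\norm{\mu_s}^2\le N(1-\bar\lambda+C\tau).
\label{eq:energy}
\end{equation}
Since $\E\ip{\mu_t}{r_s}=\E\ip{\mu_t}{\mu_s}$, it follows that w.o.p.
\begin{equation}
\ip{\mu_t}{r_t}\approx N(1-\bar\lambda),\quad
\ip{\mu_t}{r_s}\le N(1-\bar\lambda-\chi+C\tau).
\label{eq:label}
\end{equation}
So the half-space $\mathcal A_t=\{z:\ip{\mu_t}z\ge N(1-\bar\lambda-\chi/2)\}$ contains $r_t$ and none of the other residuals $r_1,\dots,r_n$.

By Lemma~\ref{lem:inc}, fix $k\ge1$ with $\HI-a_k\le\min\{\eps,\chi\}/8$. Then fix a multiple $m\ge2k$ of $k$ with $(1-k/m)a_k\ge H+\eps/2$. These choices are uniform in $A$ and $N$, because $\HI\le\frac12\log(1/\lambda_0)$.

\emph{Step 2: a list from guided queries.} For later use, let $V$ be either empty or equal to $[t-k,t-1]\subset U$. Let $\mu'_s$ and $S_s$ be the mean and covariance of $r_s$ given $(Y_W,r_V)$. Consider the Gaussian likelihood
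\[
g(z)=\varphi_{S_t}(z-\mu'_t)/\varphi(z).
\]
Then $\log g(r_t)\approx-\frac12\log\det S_t\approx Na_{|V|}$. Since $\int g\varphi=1$ and $g$ is independent of $\cC$, Markov's inequality gives $\sum_{z\in\cC}g(z)\le Ke^{\tau N}$ w.o.p.

For $s\ne t$, we have $\log g(r_t)-\log g(r_s)\approx\frac12(D_s-N)$, where
\[
D_s=\E\big[(r_s-\mu'_t)^\top S_t^{-1}(r_s-\mu'_t)\big].
\]
If $s\in V$, then $r_s$ and $\mu'_t$ are uncorrelated. So $D_s\ge N+2\chi N$, by $S_t\preceq I$, Jensen's inequality, and \eqref{eq:margin}. If $s\notin V$, the same facts and the arithmetic--geometric mean inequality give
\begin{align*}
D_s&\ge\tr(S_t^{-1}S_s)+\E\norm{\mu'_s-\mu'_t}^2\\
&\ge N(\det S_s/\det S_t)^{1/N}+2\chi N .
\end{align*}
Here $S_s$ dominates the corresponding Schur complement of $\cP$, so $\log\det S_s\ge-2N\Delta(s|V)-C\tau N$ w.o.p. Lemma~\ref{lem:inc} gives $\Delta(s|V)\le a_{|V|}+\chi/8$. In both cases, $g(r_s)\le e^{-\chi N/2}g(r_t)$ w.o.p.

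On these events, each query $g$ returns $r_t$ with probability at least
\begin{equation}
\big(1+ne^{-\chi N/2}+e^{N(H-a_{|V|}+C\tau)}\big)^{-1}.
\label{eq:hit}
\end{equation}
Take $V=\emptyset$. Then $\lceil e^{N(\EG+\eps/2)}\rceil$ repetitions produce a list containing $r_t$ w.o.p. If $H\le\HG-\eps$, the first answer is $r_t$ w.o.p.

\emph{Step 3: a list from denoising queries.} If $H\le\HD-\eps$, set $\delta=\bar\lambda$ and $\theta=1$. Otherwise set $\delta=e^{-\eps}\min\{\bar\lambda,\delta_\star\}$, and let $\theta$ solve $\int\min\{\lambda,\theta\}d\nu=\delta$. In both cases $\delta\le e^{-\eps}\delta_\star$, and $\mathsf R(\delta)\le\ED+\eps/2$ by Lemma~\ref{lem:rd}.

Write $S=P_t^W$. Draw independent centers $z\sim\cN(\mu_t,(S-\theta I)_+)$ and, for each, query
\[
g_z=\varphi_{\delta I}(\cdot-z)/\varphi .
\]
This is the denoising query with $u=z/(1-\delta)$ and $\kappa^2=\delta/(1-\delta)$.

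For the analysis, put $F=(I-\theta S^{-1})_+$ and
\[
z^\circ=\mu_t+F(r_t-\mu_t)+(\theta F)^{1/2}\xi,
\]
with $\xi$ an independent standard Gaussian. Given $Y_W$, the vector $z^\circ$ has the law of a center. The error $r_t-z^\circ$ is independent of it, with covariance $S_\theta=\min\{S,\theta I\}$, the minimum being taken on eigenvalues. Given also the residuals, $z^\circ$ has density $e^{\jmath}$ with respect to the law of a center, where
\[
\jmath(z)=\log[\varphi_{S_\theta}(r_t-z)/\varphi_S(r_t-\mu_t)],\quad \jmath(z^\circ)\approx N\mathsf R(\delta).
\]

Let $\ell=e^{N(\mathsf R(\delta)+C\tau)}$, and mark a center $z$ with probability $\ell^{-1}e^{\jmath(z)}1\{e^{\jmath(z)}\le\ell\}$. The first marked center has the law of $z^\circ$ conditioned on $e^\jmath\le\ell$. Hence the list of $\lceil\ell e^{\tau N}\rceil$ centers can be coupled to contain $z^\circ$ w.o.p., independently of $\cC$ and of the emulator's sampling randomness. If $\theta=1$, then $z^\circ=\mu_t$ and one center suffices.

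It remains to show that $g=g_{z^\circ}$ returns $r_t$ w.o.p. Since $\norm{r_t-z^\circ}^2\approx N\delta$,
\[
\log g(r_t)\approx-\tfrac N2\log\delta\ge N(H+\eps/2),
\]
whereas $\sum_{z\in\cC}g(z)\le Ke^{\tau N}$ w.o.p. For $s\ne t$,
\[
\log g(r_t)-\log g(r_s)\approx\ip{z^\circ}{r_t-r_s}/\delta .
\]
If $\theta=1$, the inner product is at least $\chi N/2$ by \eqref{eq:label}. Otherwise $\ip{z^\circ}{r_t}\approx N(1-\delta)$, while \eqref{eq:energy} gives
\[
\ip{z^\circ}{r_s}\approx\E\ip{(I-F)\mu_t}{\mu_s}\le N(1-\bar\lambda+C\tau).
\]
The margin is $\bar\lambda-\delta\ge(1-e^{-\eps})\lambda_0$. In both cases $r_t$ carries all but an exponentially small part of the weight.

\emph{Step 4: choosing from the lists.} For $V\subseteq U$, put $\Lambda_V(z_V)=\varphi_{P^W_V}(z_V-\mu_V)/\varphi(z_V)$, with $\Lambda_\emptyset=1$. Then $\log\Lambda_V(r_V)\approx N\cI(V)$. Among tuples $(z_t)_{t\in U}$ of distinct listed modes with $z_t\in\mathcal A_t$, output the one maximizing $\Lambda_U$. By Steps 1--3, $r_U$ is a candidate w.o.p.

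A rival differs from $r_U$ on a nonempty set $Z\subseteq U$. By Step 1, its entries on $Z$ are distinct elements of $\cC$. Integrating over $\cC$, the sum of $\Lambda_U$ over all such tuples has conditional mean at most $K^{|Z|}\Lambda_{U\setminus Z}(r_{U\setminus Z})$. By Markov's inequality, it suffices to prove
\begin{equation}
\cI(U)-\cI(U\setminus Z)\ge|Z|(H+\eps/2).
\label{eq:mac}
\end{equation}

Cut $U$ into $m/k$ intervals of length $k$. One of them contains at most $|Z|k/m$ points of $Z$. Restore the points of $Z$ to $U\setminus Z$ one at a time, beginning with this interval and then moving outward. Each point outside the interval has $k$ consecutive present neighbors on one side when it is restored. By Lemma~\ref{lem:inc} it adds at least $a_k$, and the other points add nonnegative amounts. The total is at least $|Z|(1-k/m)a_k$, which proves \eqref{eq:mac}.

For small $\tau$ and $c$, the total number of queries is at most $e^{N(E_o+\eps)}$. If $H\le H_o-\eps$, the lists are singletons and Step 4 is not needed.

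\emph{Step 5: robustness.} The failure event for $U$ depends on the true matrix only through $Y_W$. Condition on the residuals, modes, and masks. Replacing $A$ by $A'$ shifts the mean of $Y_W$ by a vector $d$ with blocks $M_t\sum_j(A'^j-A^j)r_{t-j}$. For $\eta\le(1-\bar a)/2$, one has $\norm d^2\le C|W|\eta^2N$ w.o.p. The likelihood ratio of this shift has second moment $e^{\norm d^2/\sigma^2}$. By the Cauchy--Schwarz inequality,
\[
\Prob_{A'}(\text{failure})\le e^{-c'N}+e^{C|W|\eta^2N}\,\Prob_A(\text{failure})^{1/2}.
\]
This is exponentially small if $\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}(a)]
Simulate the last $m+b$ residuals and observations up to time $0$ from their conditional law given $x_0$. Jointly with the actual future, they have the same law as the true past. At time $t$, make the query of Step 2 with $V=[t-k,t-1]$ and $U=[t-m+1,t]$, using the residuals already simulated or decoded. It uses observations up to time $t+b$. If the earlier decisions are correct, then \eqref{eq:hit} applies with $a_k\ge H+\eps/2$. A union bound over the time of the first error concludes.
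\end{proof}

\section{Proofs of the Corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Use Theorem~\ref{thm:main} with $(1+\bar a)/2$ in place of $\bar a$ and $\eps/2$ in place of $\eps$. The operator $\cP$ is Lipschitz in $A$. By Weyl's inequality and Lemma~\ref{lem:rd}, the exponents vary by at most $\eps/2$ over the parameter set if $\eta$ is small. In the rest of this proof, $C$ depends only on $\bar a$.

For the lower bound, let $w_1$ exceed $w_0$ by $h/\gamma$ on the edge $e$. Then $\norm{A(w_1)-A(w_0)}_F=2h$. Under Gaussian forcing, the initial state and each transition contribute at most $Ch^2$ to the Kullback--Leibler divergence between the state paths. Take $h=c_0/\sqrt n$, with $c_0=c_0(\bar a)$ so small that the records are within $1/4$ in total variation. For $n\ge n_0$, $w_1$ lies in the parameter set. By Theorem~\ref{thm:main}(a), the two laws of the estimate are within $1/2$. Le Cam's two-point bound gives risk at least $h^2/16$.

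For the upper bound, write $A_0=A(w_0)$ and $A=A(w)$, and decode the residuals using $A_0$. Put $\tilde x_t=\sum_{s=b+1}^tA_0^{t-s}r_s$, $n'=n-2b-1$, and
\[
\hat A=A_0+\frac1{pn'}\sum_{t=b+2}^{n-b}(y_t-M_t\tilde x_t)\,r_{t-1}^\top .
\]
We analyze this with the true residuals. Then
\[
x_t-\tilde x_t=\sum_{j=1}^{t-b-1}(A^j-A_0^j)r_{t-j}+A^{t-b}x_b .
\]
After subtracting $p(A-A_0)$, the summands in $\hat A$ are martingale differences for the filtration generated by $(r_{<t},M_{\le t},v_{\le t})$. Each entry of the $t$th one has variance at most $Cp(\sigma^2+\eta^2+\norm A^{2(t-b)})$. So each entry of $\hat A$ has mean-square error at most $C(\sigma^2+\eta^2+1/n')/(pn')$.

For $e=(i,j)$, estimate $\gamma w_e$ by $\hat A_{ij}$ clipped to $[-1,1]$. Decoding failures add an exponentially small amount. Take $\eta\le\sigma$, enlarge $n_0$, and decrease $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
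For $n$ a large multiple of $\log N$, with probability tending to one, every time has an observation and every node is observed at some time $t\ge2$. Search over all graphs and all sequences of distinct modes for one that reproduces the record. Under each hypothesis, a reading is a linear form in $(c_1,\dots,c_K)$. Almost surely, a hypothesis fits only if its linear forms equal the true ones.

A reading of node $i$ at time $t$ involves the mode $r_t$ and no later mode. By induction on $t$, a fitting hypothesis therefore has the true mode sequence. The coefficient of $r_{t-1}$ in that reading is row $i$ of $A$, so it also has the true graph.

Under Gaussian forcing, the empty graph and a graph with one edge have Kullback--Leibler divergence at most $Cn/N^2$. By Theorem~\ref{thm:seed}(b), for $n\le cN^2$ the two output laws are at total-variation distance less than $1/3$. They cannot both be correct with probability $2/3$.
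\end{proof}

\section{Proof of Theorem~\ref{thm:white}}
\label{app:white}

\emph{Construction.} Put $J=\lceil\sqrt N\rceil$, $d=\lceil N^{0.1}\rceil$, $\alpha=N^{-8(q+5)}$, and $\sigma=\alpha^3$. Call $J$ nodes \emph{check nodes} and the others \emph{free}. Let $h_1,\dots,h_d$ be the normalized indicator vectors of disjoint blocks of $\lfloor(N-J)/d\rfloor$ free nodes. Define a key $\mathsf k(r)\in\{0,1\}^d$ by
\[
\mathsf k(r)_j=\lfloor N\ip{h_j}r\rfloor\bmod2 .
\]
One-way functions yield pseudorandom generators of any polynomial stretch~\cite{hill}. So there is a polynomial-time map $G:\{0,1\}^d\to[-N,N]^J$ whose output on a uniform key is computationally indistinguishable from a standard Gaussian vector discretized with expected error at most $2^{-N}$. Let the free part $r^f$ of the residual be standard Gaussian, and let its check part be $r^c=\alpha G(\mathsf k(r))$. Let $\Sigma$ equal $1$ on free nodes and $\alpha^2$ on check nodes.

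\emph{(a)} Write $u=r+\kappa\xi$, so that $\kappa s_\kappa(u)=-\E[\xi\mid u]$. Set $\hat s_\kappa=-\hat\xi/\kappa$, with $\hat\xi^f=\kappa u^f/(1+\kappa^2)$. If $\kappa>\sqrt\alpha$, let $\hat\xi^c=u^c/\kappa$. Otherwise let $\hat\xi^c$ be $(u^c-\alpha G(\mathsf k(u)))/\kappa$, clipped to $[-N,N]^J$. In the second case, $\Prob(\mathsf k(u)\ne\mathsf k(r))\le CdN\kappa$. In both cases, $\E\norm{\hat\xi^c-\xi^c}^2\le CN^4\sqrt\alpha$. The same bound then holds with $\E[\xi^c\mid u]$ in place of $\xi^c$.

The Gaussian vector $\zeta=\xi^f-\hat\xi^f$ is independent of $u^f$. Replace $u^c$ by $\kappa\xi^c$ in the first case, and by $\alpha G(\mathsf k(u))+\kappa\xi^c$ in the second. This makes $\zeta$ independent of $u$, and changes their joint law by at most $\omega=N^2\sqrt\alpha$ in total variation. Testing against bounded functions of $u$ gives $\E|\E[\zeta_i\mid u]|\le C\sqrt\omega$. Third moments are bounded, so $\E|\E[\zeta_i\mid u]|^2\le C\omega^{1/4}$. The total error is at most $CN^4\alpha^{1/8}\le N^{-q}$.

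\emph{(b)} Let $Y^f$ be the noiseless masked record generated by the free residuals alone. We claim that, except with negligible probability over the masks, the covariance of $(\ip{h_j}{r_t})_{j,t}$ given $Y^f$ is at least $cI$.

This covariance is the same as in the model with standard Gaussian residuals on all nodes, given the masked states and the check residuals. It can only decrease if we reveal instead all states outside the sets $F_t$, where $F_t$ consists of the unobserved nodes that are neither check nodes nor their neighbors. The remaining states have precision at most $4I$. Take $z_t$ in the span of the $h_j$, with $z_{n+1}=0$. Since $\sum_t\ip{z_t}{r_t}=\sum_t\ip{z_t-Az_{t+1}}{x_t}$, this sum has conditional variance at least
\begin{equation}
\tfrac14\textstyle\sum_t\norm{(z_t-Az_{t+1})_{F_t}}^2 .
\label{eq:hide}
\end{equation}

The vectors $h_j$ and $Ah_j$ have $O(N^{0.9})$ nonzero entries, each $O(N^{-0.45})$. Only $O(\sqrt N)$ nodes are check nodes or their neighbors. By Hoeffding's inequality, all inner products of these $2d$ vectors restricted to $F_t$ equal $1-p$ times the full inner products, up to $O(N^{-0.4})$, except with negligible probability. Since $dN^{-0.4}\to0$, \eqref{eq:hide} is at least $\frac14[(1-p)(1-\bar a)^2-o(1)]\sum_t\norm{z_t}^2$. This proves the claim.

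Given $Y^f$, the variables $\ip{h_j}{r_t}$ thus contain independent $\cN(0,c)$ summands. By the Fourier series of the square wave, each summand makes its key bit uniform up to bias $Ce^{-c'N^2}$. So the keys are, up to negligible total variation, uniform and independent of each other and of $Y^f$.

By linearity, $Y$ is computed in polynomial time from $Y^f$, the vectors $G(\mathsf k(r_t))$, and the sensor noise. A hybrid argument replaces these vectors one at a time by discretized Gaussians. Removing the discretization costs negligible total variation, because $\sigma$ is inverse polynomial.

\emph{(c)} Let $A_0=\beta I$ and $A_1=\beta I-\alpha^2L$, where $L$ is the Laplacian of a matching of each check node $i$ to a free node $j(i)$. With probability tending to one, at least $p^2J/2$ check nodes are observed at both times $1$ and $2$. Accept $A_0$ if some key $k$ satisfies
\[
|y_{2,i}-\beta y_{1,i}-\alpha G(k)_i|\le\alpha^3N
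\]
at all these nodes. Under $A_0$, the key $\mathsf k(r_2)$ passes with probability tending to one.

Under $A_1$, the left side contains the additional term $\alpha^2(r_{1,j(i)}-r_{1,i})$, with $|r_{1,i}|\le\alpha N$. Given $r_2$ and the sensor noise, a fixed key passes only if each of the independent standard Gaussians $r_{1,j(i)}$ falls in a prescribed interval of length $4\alpha N$. The probability that some key passes is at most $2^d(4\alpha N)^{p^2J/2}+o(1)\to0$. If all nodes are observed, only the key $\mathsf k(y_2-\beta y_1)$ needs testing, since under $A_0$ it equals $\mathsf k(r_2)$ with probability tending to one.

With residuals $\cN(0,\Sigma)$, the two state processes have Kullback--Leibler divergence at most $CnN\alpha^2$, which tends to zero for $n\le N^q$. Apply (b) to both networks. \hfill$\square$

\end{document}
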